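# Layers of Immobile Indices, Error Bounds and the Singularity Degree of Copositive Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study consistent Semi-Infinite Programming problems whose constraints are affine in the variable and quadratic in an index ranging over a polytope. This class contains all consistent linear copositive problems, and no constraint qualification is imposed. The immobile indices come in layers, each revealed by the hidden constraints of the earlier ones. If $\mu$ layers are needed, a Hölder error bound with exponent $2^{-\mu}$ holds on bounded sets. When there are finitely many immobile indices, this exponent is best possible up to a factor of two. We prove that the largest singularity degree of a copositive problem of order $p$ is $p^2/4+O(p^{5/3})$, against $p-1$ for semidefinite problems, and that the worst Hölder exponent is $2^{-\Theta(p^2)}$. Such an exponent occurs even at singularity degree one, so Sturm's error bound does not extend to the copositive cone. Finally, on bounded sets, discretizing a copositive problem on the regular grid with step $1/r$ gives an error $O(r^{-2^{1-\mu}})$. This rate is attained, and finitely many hidden constraints improve it to $O(r^{-2})$.

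**Keywords** Semi-Infinite Programming (SIP) · Copositive Programming · immobile index · singularity degree · error bound · discretization

**Mathematics Subject Classification** 90C25 · 90C31 · 90C34

## 1 Introduction

When a convex problem of Semi-Infinite Programming (SIP) with a compact index set violates the Slater condition, some of its constraints are active at every feasible point. Kostyukova and Tchemisova [1] call the corresponding indices *immobile*. At these indices, the derivatives of the constraint function obey *hidden constraints*, which follow from the whole system but need not follow from any finite part of it.

In [1], hidden constraints are used to derive optimality criteria, and three further matters are raised. An example shows discretization remaining far from the solution until the hidden constraints are added. The authors ask for procedures that find all immobile indices. They also single out Copositive Programming as much more complex than Semidefinite Programming (SDP). The purpose of this paper is to measure these phenomena.

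For SDP, the picture is well understood. Facial reduction [2] regularizes a problem in finitely many steps, and the least number $d$ of steps is the *singularity degree*. Sturm [3] proved that $d\le p-1$ for matrices of order $p\ge 2$, and that an error bound with exponent $2^{-d}$ holds; see [4,5] for recent developments. The error bound extends to symmetric cones [6]. The singularity degree remains at most $p$ over the doubly nonnegative cone [7].

Much less is known for the copositive cone. Finite regularization procedures based on immobile indices were developed in [8,9]. Nishijima [10] showed that the bounds given by chains of faces, or by the distance to polyhedrality, are about $p^2/2$ for this cone. Long chains, however, do not imply that many steps are necessary. The cone is not facially exposed, so the theory of amenable cones [6] does not apply, and the more general framework [11] requires one-step estimates as input. To our knowledge, it was not known whether the singularity degree can grow quadratically, or whether Sturm's error bound holds.

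We consider consistent systems that are affine in $x\in\mathbb R^n$ and given by quadratic forms in $p$ variables on a polytope. We define the *depth* $\mu$ of such a system as the number of layers in which its immobile indices are found, and prove the following.

*a)* The singularity degree is at most $p(p+1)/4+1$. For some copositive problems it is at least $p^2/4-O(p^{5/3})$ (Theorems 4.1 and 5.1).

*b)* An error bound with exponent $2^{-\mu}$ holds on bounded sets, and $\mu\le\min\{n+1,\,p(p+1)/2\}$. If the immobile indices are finite in number, no exponent above $2^{1-\mu}$ is valid (Proposition 3.1 and Theorem 4.2).

*c)* Some copositive problems of singularity degree one admit no exponent above $2^{-p^2/49+O(p)}$ (Theorem 5.2). Thus the layers of immobile indices detect ill-conditioning that the singularity degree misses.

*d)* For copositive problems, the regular grid with step $1/r$ has error $O(r^{-2^{1-\mu}})$ on bounded sets, and this rate is attained. With hidden constraints, the error is $O(r^{-2})$ (Theorems 4.3 and 5.1), the order known for regular problems [12].

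Several tools come from earlier work. The layering procedure and Lemma 3.2 are variants of the regularization in [8,9]. The local estimates in Proposition 3.2 are related to [13,14]. Our graph matrices follow the idea of Motzkin and Straus [15], and repeated squaring is the mechanism of Sturm's example [3].

Section 2 contains the definitions. Section 3 studies the layers and a parametric family of almost feasible matrices. The general bounds are proved in Section 4, and the extremal problems are constructed in Section 5. Section 6 gives an example, Section 7 lists open questions, and Section 8 concludes.

## 2 Quadratic SIP Problem with Polyhedral Index Set

Let $\mathbb S^p$ be the space of symmetric $p\times p$ matrices with the trace inner product, and let $N:=p(p+1)/2$. Write $B[t]:=t^TBt$. Let $T\subset\mathbb R^p$ be a polytope with vertex set $V$, lying in a hyperplane $\{t: e^Tt=1\}$, and put
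$$\mathcal C:=\{B\in\mathbb S^p:\ B[t]\ge0\ \ \forall t\in T\}.$$
Consider the problem
$$\text{(SIP)}:\qquad \min_{x\in\mathbb R^n}c(x)\quad\text{s.t.}\quad A(x)[t]\ge 0\ \ \forall t\in T,\qquad A(x):=A_0+\sum_{i=1}^n x_iA_i .$$
Quadratic polynomials on a polytope in $\mathbb R^{p-1}$ take this form after a coordinate equal to one is appended. If $T$ is the standard simplex, then $\mathcal C$ is the copositive cone, and we call (SIP) a *copositive problem of order $p$*. Our results concern the constraints only.

Throughout, the feasible set $X$ is nonempty. The set of immobile indices is
$$T^*:=\{t\in T:\ A(x)[t]=0\ \ \forall x\in X\}.$$
Fix $\tilde x$ in the relative interior of $X$ and put $\tilde A:=A(\tilde x)$. Then $T^*$ is the zero set of $\tilde A[\cdot]$ in $T$.

Let $L:=\operatorname{span}\{A_0,\dots,A_n\}$, and let $F_{\min}$ be the smallest face of $\mathcal C$ containing $A(X)$. For $B=\beta A_0+\sum_i b_iA_i$ and small $\varepsilon>0$,
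$$\tilde A+\varepsilon B=(1+\varepsilon\beta)\,A\Big(\frac{\tilde x+\varepsilon b}{1+\varepsilon\beta}\Big).\tag{1}$$
Consequently, every $B\in L\cap\mathcal C$ vanishes on $T^*$ and belongs to $F_{\min}$.

**Definition 2.1** A *facial reduction sequence* consists of $F_0=\mathcal C$ and $F_k=F_{k-1}\cap Y_k^\perp$, where $Y_k\in L^\perp$ is nonnegative on $F_{k-1}$. The *singularity degree* $d$ is the least $k$ for which some such sequence has $F_k=F_{\min}$.

Every $F_k$ is a face containing $F_{\min}$. We measure infeasibility by
$$\rho(B):=\max\{0,\ \max_{t\in T}(-B[t])\}.$$
Since $B+\rho(B)ee^T\in\mathcal C$, this is comparable with the distance from $B$ to $\mathcal C$.

**Definition 2.2** An exponent $\gamma\in(0,1]$ is *valid* if, for every bounded $D\subset\mathbb R^n$, there is $C$ such that $\operatorname{dist}(x,X)\le C\rho(A(x))^\gamma$ for all $x\in D$.

For a finite set $W\subset T$, define
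$$H(W):=\{B\in\mathbb S^p:\ \tau^TBv\ge0\ \ \forall\tau\in W,\ v\in V\}.$$
Let $\eta_W(B)\ge0$ be the largest violation of these inequalities. For $W\subset T^*$, the conditions $A(x)\in H(W)$ are the *hidden constraints* at $W$. By Lemma 3.1 below, they hold on $X$.

Let $U(W)$ be the union of the faces of $T$, including possibly $T$ itself, that do not meet $W$. A finite set $W\subset T^*$ is *complete* if $U(W)\cap T^*=\emptyset$.

**Definition 2.3** A *layering* is a sequence of finite sets $\emptyset=W_0\subset W_1\subset\dots\subset W_m\subset T$ such that, for each $k\ge1$, there are weights $\lambda_\tau>0$ with
$$\sum_{\tau\in W_k}\lambda_\tau B[\tau]\le0\qquad\forall B\in L\cap H(W_{k-1}).\tag{2}$$
The *depth* $\mu$ of (SIP) is the least $m$ for which some layering ends in a complete set $W_m$.

By induction, (2) gives $W_k\subset T^*$. The Slater condition is equivalent to $\mu=0$. By the Farkas lemma, (2) means that, for some $\nu_{\tau v}\ge0$,
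$$Y_k:=\sum_{\tau\in W_k}\lambda_\tau\tau\tau^T+\sum_{\tau\in W_{k-1},\,v\in V}\nu_{\tau v}(\tau v^T+v\tau^T)\in L^\perp.\tag{3}$$

Below, $C$ denotes positive constants that may depend on the problem and on the bounded set under consideration.

## 3 Layers of Immobile Indices and Their Properties

**Lemma 3.1** *Let $B$ range over a bounded set. If $\tau\in T$ and $\max\{\rho(B),B[\tau]\}\le\varepsilon$, then $\tau^TBv\ge-C\sqrt\varepsilon$ for all $v\in T$.*

*Proof.* The case $\varepsilon\ge1$ follows from boundedness. For $0<\varepsilon<1$, put $s=\sqrt\varepsilon/2$. Then
$$-\varepsilon\le B[(1-s)\tau+sv]\le\varepsilon+2s(1-s)\tau^TBv+Cs^2,$$
and $2s(1-s)\ge s$. This gives the estimate. The case $\varepsilon=0$ follows by passing to the limit. □

**Lemma 3.2** *Let $W\subset T$ be finite.*

*(a) If $B\in H(W)$ is nonnegative on $U(W)$, then $B\in\mathcal C$.*

*(b) If $W\subset T^*$ is complete, there is $\theta\ge0$ such that $B+\theta\rho(B)\tilde A\in\mathcal C$ for all $B\in H(W)$.*

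*Proof.* Let $K$ be the pointed cone generated by $T$, and let $t\in K$. If the smallest face of $K$ containing $t$ contains some $\tau\in W$, subtract from $t$ the largest multiple of $\tau$ that keeps it in this face. The result lies in a face of smaller dimension. Repeating the step, we reach a vector $u$ that is zero or a positive multiple of a point of $U(W)$. Moreover, $t-u$ is a nonnegative combination of points of $W$. For $B\in H(W)$,
$$B[t]=B[u]+(t-u)^TB(t+u)\ge B[u],$$
which proves (a).

In (b), the matrix $\tilde A$ belongs to $H(W)$ and is positive on the compact set $U(W)$. Choose $\theta$ with $\theta\tilde A[u]\ge1$ on $U(W)$ and apply (a). □

**Proposition 3.1** *The depth is finite, and*
$$\mu\le1+\min\{n-\dim X,\ \dim L\},\qquad \mu\le N.$$

*Proof.* Let $\varphi_t$ denote the functional $B\mapsto B[t]$ on $L$. For finite $W\subset T^*$, let $R(W)$ be the convex cone generated by all $\varphi_t$, $t\in T$, and by the functionals $B\mapsto\tau^TBv$ on $L$, where $\tau\in W$, $v\in V$. Put
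$$M(W):=R(W)\cap(-R(W)),\qquad Z(W):=\{t\in T:\varphi_t\in M(W)\}.$$
Both sets increase with $W$. Elements of $R(W)$ are nonnegative on $A(X)$, so the subspace $M(W)$ annihilates $A(X)$. Hence $Z(W)\subset T^*$. Composition with $A(\cdot)$ embeds $M(W)$ in the space of affine functions vanishing on $X$. Therefore
$$\dim M(W)\le\min\{n-\dim X,\ \dim L\}.\tag{4}$$

We first show that
$$Z(W)\cap U(W)\ne\emptyset\quad\text{if $W$ is not complete.}\tag{5}$$
No $B\in L\cap H(W)$ is positive on all of $U(W)$. Indeed, such a $B$ would belong to $L\cap\mathcal C$ by Lemma 3.2, and so would vanish on the nonempty set $T^*\cap U(W)$. By separation, the compact set $\operatorname{conv}\{\varphi_u:u\in U(W)\}$ meets the polar of $L\cap H(W)$. The Farkas lemma now gives points $u_i\in U(W)$ and weights $\lambda_i>0$ with $-\sum_i\lambda_i\varphi_{u_i}\in R(W)$. Each $u_i$ lies in $Z(W)$, which proves (5).

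Start with $W_0=\emptyset$. Suppose that $W_k\subset Z(W_k)$ has been constructed and is not complete. Form $W'$ by adding to $W_k$ one point of $Z(W_k)$ from each face of $T$ that meets $Z(W_k)$. Since $-\sum_{\tau\in W'}\varphi_\tau\in R(W_k)$, we have
$$\sum_{\tau\in W'}\varphi_\tau+\sum_i\lambda_i\varphi_{t_i}+h=0,$$
where $\lambda_i>0$ and $h\in R(W_k)$ is nonnegative on $L\cap H(W_k)$. All $t_i$ belong to $Z(W_k)$. Put $W_{k+1}:=W'\cup\{t_i\}_i$. Then (2) holds for $W_{k+1}$, and
$$W_{k+1}\subset Z(W_k)\subset Z(W_{k+1}),\qquad U(W_{k+1})\cap Z(W_k)=\emptyset.$$

If $W_{k+1}$ is not complete, (5) yields a point of $Z(W_{k+1})\setminus Z(W_k)$. Thus $M(W_{k+1})$ is strictly larger than $M(W_k)$. Together with (4), this proves the first bound.

If $\dim L<N$, the second bound follows from the first. If $\dim L=N$, then $ee^T\in L\cap\mathcal C$, so $T^*=\emptyset$ and $\mu=0$. □

All our lower bounds use one parametric family. Let $Q\in\mathcal C$ have a finite nonempty zero set $Z$ in $T$. Call $E\in\mathbb S^p$ *neutral* at $\tau\in Z$ if $E[\tau]=0$ and $E+\beta Q\in H(\{\tau\})$ for some $\beta\ge0$.

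A *staircase* for $Q$ consists of matrices $E_1,\dots,E_m$, $m\ge1$, and levels $\ell(\tau)\in\{0,\dots,m+1\}$, $\tau\in Z$, such that, for $1\le k\le m$:

- $E_k$ is neutral at $\tau$ if $k>\ell(\tau)$;
- $E_k[\tau]=0$ if $k=\ell(\tau)$;
- $E_k[\tau]>0$ if $k=\ell(\tau)-1$.

**Proposition 3.2** *Given a staircase, there are $\Gamma,C>0$ with the following property. Put*
$$\delta_m=\delta,\qquad \delta_{k-1}=\Gamma\delta_k^2\ \ (2\le k\le m),\qquad B(\delta)=Q+\sum_{k=1}^m\delta_kE_k .$$
*For all small $\delta>0$ and all $t\in T$, one has $B(\delta)[t]\ge0$ unless $0<\|t-\tau\|\le C\delta_1$ for some $\tau$ of level one. Moreover,*
$$\rho(B(\delta))\le C\delta_1^2=O(\delta^{2^m}).$$

*Proof.* We first show that, for some $\kappa>0$,
$$Q[t]\ge\kappa\operatorname{dist}(t,Z)^2\qquad\forall t\in T.\tag{6}$$
Fix $\tau\in Z$. Prolonging the segment from $\tau$ through $t\ne\tau$ as far as possible in $T$, write $t=(1-s)\tau+sw$ with $w\in U(\{\tau\})$. For $t$ near $\tau$ we have $s\le1/2$, and
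$$Q[t]=2s(1-s)\tau^TQw+s^2Q[w]\ge s^2\big(2\tau^TQw+Q[w]\big).$$
Both terms in the last bracket are nonnegative. They cannot both vanish, since then the segment $[\tau,w]$ would lie in $Z$. As $U(\{\tau\})$ is compact, (6) holds near $\tau$. Compactness of $T$ gives it everywhere.

Now let $t\in T$, let $\tau$ be a nearest zero, and put $\xi=\|t-\tau\|$, $\ell=\ell(\tau)$. If $E$ is neutral at $\tau$, then
$$(E+\beta Q)[t]=2\tau^T(E+\beta Q)t+(E+\beta Q)[t-\tau]\ge-C\xi^2 .$$
By (6), $E[t]\ge-CQ[t]$. Thus, for small $\delta$, the matrix $Q$ and the terms with $k>\ell$ together contribute at least $\kappa\xi^2/2$.

For the remaining terms, use $E_k[t]\ge E_k[\tau]-C_1\xi$. With $\sigma=\sum_{k\le\min\{\ell,m\}}\delta_k$, we obtain
$$B(\delta)[t]\ge\frac\kappa2\xi^2-C_1\sigma\xi+\sum_{k<\ell}\delta_kE_k[\tau].\tag{7}$$
For $\ell=0$, the right side is nonnegative. For $\ell=1$, it equals $\kappa\xi^2/2-C_1\delta_1\xi$, which gives the stated estimates.

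Let $\ell\ge2$, and let $\alpha>0$ be the least of the numbers $E_{\ell(\tau')-1}[\tau']$ over zeros $\tau'$ of level at least two. The right side of (7) is at least
$$\alpha\delta_{\ell-1}(1-o(1))-C_1^2\sigma^2/(2\kappa).$$
If $\ell\le m$, then $\sigma^2\le4\delta_{\ell-1}/\Gamma$ for small $\delta$. If $\ell=m+1$, then $\sigma^2=o(\delta_{\ell-1})$. With $\Gamma=4C_1^2/(\kappa\alpha)$, the expression is positive for small $\delta$ in both cases. □

## 4 Singularity Degree, Error Bounds and Discretization

### 4.1 Upper Bound on the Singularity Degree

**Theorem 4.1** *For every consistent problem* (SIP),
$$d\le\mu+1\qquad\text{and}\qquad d\le\frac{p(p+1)}4+1 .$$

*Proof.* Take a layering of length $\mu$ with complete $W=W_\mu$, and put $F_k=F_{k-1}\cap Y_k^\perp$ with $Y_k$ from (3). Suppose that the matrices of $F_{k-1}$ vanish on $W_{k-1}$. Then $F_{k-1}\subset H(W_{k-1})$ by Lemma 3.1. Hence each summand of $Y_k$ is nonnegative on $F_{k-1}$, and the matrices of $F_k$ vanish on $W_k$. By induction, this is a facial reduction sequence with $F_\mu\subset H(W)$.

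Call a pair $(\tau,v)\in W\times V$ *tight* if $\tau^TBv=0$ on all of $L\cap H(W)$. Choose $B_0\in L\cap H(W)$ with $\tau^TB_0v>0$ for all other pairs. Adding a large multiple of $\tilde A$, we may assume that $B_0$ is positive on $U(W)$. By Lemma 3.2, $B_0\in L\cap\mathcal C\subset F_{\min}$.

By the Farkas lemma, there is $Y\in L^\perp$ that is a combination, with positive weights, of the matrices $\tau v^T+v\tau^T$ of all tight pairs. It is nonnegative on $F_\mu$. Let $B\in F_\mu\cap Y^\perp$. Then $\tau^TBv=0$ for all tight pairs. For small $\varepsilon>0$, the matrix $B_0-\varepsilon B$ therefore lies in $H(W)$ and is positive on $U(W)$, so it belongs to $\mathcal C$. Since $F_{\min}$ is a face containing $B_0$, we get $B\in F_{\min}$. Thus $d\le\mu+1$, and Proposition 3.1 gives
$$d\le\dim L+2 .$$

In a shortest facial reduction sequence, $Y_k$ does not vanish on $F_{k-1}$, whereas $Y_1,\dots,Y_{k-1}$ do. These elements of $L^\perp$ are therefore linearly independent, and
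$$d\le N-\dim L .$$
Adding the last two inequalities gives $2d\le N+2$. □

### 4.2 Error Bounds

**Theorem 4.2** *Let* (SIP) *be consistent and have depth $\mu$.*

*(a) If $W\subset T^*$ is complete, then on every bounded set*
$$\operatorname{dist}(x,X)\le C\big(\rho(A(x))+\eta_W(A(x))\big).$$

*(b) The exponent $2^{-\mu}$ is valid.*

*(c) If $T^*$ is finite, no exponent greater than $2^{1-\mu}$ is valid.*

*Proof.* (a) The polyhedron $\{x:A(x)\in H(W)\}$ contains $X$. By Hoffman's bound [16], it contains a point $x'$ with $\|x-x'\|\le C\eta_W(A(x))$. Put $\omega=\theta\rho(A(x'))$, with $\theta$ from Lemma 3.2. Then
$$\omega\le C\big(\rho(A(x))+\eta_W(A(x))\big).$$
The point $(x'+\omega\tilde x)/(1+\omega)$ is feasible and lies within $\omega\|\tilde x-x'\|$ of $x'$. This proves (a).

(b) Take a layering of length $\mu$ with complete $W_\mu$. Write $\rho=\rho(A(x))$ and $\eta_k=\eta_{W_k}(A(x))$, so that $\eta_0=0$. From $\langle Y_k,A(x)\rangle=0$ and (3), we get
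$$A(x)[\tau]\le C(\rho+\eta_{k-1})\qquad\forall\tau\in W_k.$$
Lemma 3.1 gives $\eta_k\le C(\rho+\eta_{k-1})^{1/2}$. Hence $\eta_\mu\le C\rho^{2^{-\mu}}$ on bounded sets, and (a) applies.

(c) We may assume $\mu\ge2$. Put $W_0=\emptyset$ and, for $k\ge1$,
$$\Lambda_k:=\{B\in L\cap H(W_{k-1}):B[\tau]\ge0\ \forall\tau\in T^*\},$$
$$W_k:=\{\tau\in T^*:B[\tau]=0\ \forall B\in\Lambda_k\}.$$
The polyhedral cones $\Lambda_k$ decrease and the sets $W_k$ increase. Choose $E_k\in\Lambda_k$ positive on $T^*\setminus W_k$.

By the Farkas lemma, for $B\in L$,
$$-\sum_{\tau\in W_k}B[\tau]=\sum_{\tau\in T^*}\lambda_\tau B[\tau]+h(B),$$
where $\lambda_\tau\ge0$ and $h$ is nonnegative on $H(W_{k-1})$. Substituting $E_k$ shows that $\lambda_\tau=0$ outside $W_k$. Hence $(W_k)$ is a layering, and $W_m\neq T^*$ for $m=\mu-1$.

Give $\tau\in W_m$ the level $\min\{k:\tau\in W_k\}$, and give the other immobile indices the level $m+1$. Then $E_1,\dots,E_m$ form a staircase for $\tilde A$. As in (1), $B(\delta)=(1+O(\delta))A(x(\delta))$ with $x(\delta)\to\tilde x$.

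At an immobile index $\tau$ of level $m+1$, we have $A(x(\delta))[\tau]\ge\delta/C$. Thus $\operatorname{dist}(x(\delta),X)\ge\delta/C$, while $\rho(A(x(\delta)))=O(\delta^{2^m})$ by Proposition 3.2. Every valid exponent is therefore at most $2^{-m}$. □

### 4.3 Discretization

For a copositive problem and an integer $r\ge1$, put
$$T_r:=\{t\in T:rt\in\mathbb Z^p\},\qquad X_r:=\{x:A(x)[t]\ge0\ \ \forall t\in T_r\}.$$

**Theorem 4.3** *Consider a consistent copositive problem, a complete set $W\subset T^*$, and a bounded set $D$. There is $C$, independent of $r$, such that*
$$\operatorname{dist}(x,X)\le Cr^{-2^{1-\mu}}\qquad\forall x\in X_r\cap D.$$
*If, in addition, $A(x)\in H(W)$, then $\operatorname{dist}(x,X)\le Cr^{-2}$.*

*Proof.* We use a standard rounding argument (cf. [17]). Let $B=A(x)$, and let $t^*$ minimize $B[t]$ on $T$. Round the coordinates of $rt^*$ up or down, preserving their sum. This gives $t\in T_r$ with $\|t-t^*\|^2\le p/r^2$, whose support is contained in that of $t^*$. Optimality gives $(t^*)^TB(t-t^*)=0$, so
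$$0\le B[t]=B[t^*]+B[t-t^*].$$
Hence $\rho(B)\le p\|B\|/r^2$. Apply Theorem 4.2. □

## 5 Special Cases: Copositive Problems Generated by Graphs

From now on, $T$ is the standard simplex. For $S\subset\{1,\dots,p\}$, let $\mathbf 1_S$ be its indicator vector and $\tau_S:=\mathbf 1_S/|S|$. The *row equations* of $S$ are
$$(B\mathbf 1_S)_i=0,\qquad i\in S.$$
A copositive $B$ with $B[\mathbf 1_S]=0$ satisfies them, because the left sides are nonnegative by Lemma 3.1 and sum to zero.

A *hub graph* is a graph on $\{1,\dots,p\}$ with a nonempty set of pairwise nonadjacent vertices, called hubs. We require that, for each hub $o$, all maximal cliques of the subgraph induced on its neighbours have the same size $n_o\ge1$. Let $\mathcal S$ consist of all sets obtained by adjoining a hub to one of these cliques of its neighbours. The other vertices are called ordinary. Adding isolated ordinary vertices increases $p$ without changing $\mathcal S$.

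Put $\omega=1+\max_on_o$, and define $Q\in\mathbb S^p$ as follows:

- $Q_{oo}=n_o$ for a hub $o$, and $Q_{ii}=1$ for an ordinary vertex $i$;
- $Q_{ij}=-1$ on edges containing a hub, and $Q_{ij}=0$ on other edges;
- $Q_{ij}=\omega$ for distinct nonadjacent vertices.

**Lemma 5.1** *The matrix $Q$ is copositive, and its zeros in $T$ are exactly the points $\tau_S$, $S\in\mathcal S$. Any matrix satisfying the row equations of $S\in\mathcal S$ is neutral at $\tau_S$.*

*Proof.* For distinct nonadjacent $i,j$, we have $Q_{ii}+Q_{jj}-2Q_{ij}<0$. So $Q[t]$ is strictly concave when mass is moved between $i$ and $j$, and every minimizer on $T$ is supported on a clique.

On a clique without a hub, $Q[t]=\|t\|^2$. A clique with hub $o$ is contained in some $S\in\mathcal S$, and for $t$ supported on $S$,
$$Q[t]=\sum_{i\in S\setminus\{o\}}(t_i-t_o)^2 .$$
This proves the first assertion.

A vertex $i\notin S$ is nonadjacent to some vertex of $S$, so $(Q\mathbf 1_S)_i\ge\omega-n_o\ge1$. If $E$ satisfies the row equations of $S$, then $E[\tau_S]=0$ and $(E+\beta Q)\mathbf 1_S\ge0$ for large $\beta$. □

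### Case 1. Problems of asymptotically maximal singularity degree

**Proposition 5.1** *Let a hub graph have $\mathcal S=\{S_1,\dots,S_n\}$. Suppose that each $S_k$ contains distinct vertices $a_k,b_k,b_k'$ such that neither $\{a_k,b_k\}$ nor $\{a_k,b_k'\}$ lies in another member of $\mathcal S$. Then there is a copositive problem of order $p$ in $n$ variables with $X=\{0\}$ such that:*

*(a) $\mu=n$, and the largest valid exponent is $2^{-n}$;*

*(b) $d\ge n$;*

*(c) for all large $r$, the set $X_r$ contains a point whose norm is of exact order $r^{-2^{1-n}}$.*

*Proof.* Let $D_k$ be the symmetric matrix with entries $1$ and $-1$ at $\{a_k,b_k\}$ and $\{a_k,b_k'\}$, respectively, and zeros elsewhere. Define $P_k$ in the same way with entries $1$ and $1$. Both matrices vanish on $S_j\times S_j$ for $j\ne k$. Put $P_{n+1}=0$ and
$$E_k:=D_k+P_{k+1},\qquad A(x):=Q+\sum_{k=1}^nx_kE_k.\tag{8}$$
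For $B=\beta Q+\sum_kx_kE_k$ and $x_0:=0$,
$$B[\mathbf 1_{S_k}]=4x_{k-1},\qquad (B\mathbf 1_{S_k})_{b_k}=x_{k-1}+x_k.\tag{9}$$

Let $W_k=\{\tau_{S_1},\dots,\tau_{S_k}\}$. If $x_{k-1}=0$ and $B\mathbf 1_{S_k}\ge0$, then the row equations of $S_k$ hold, and (9) gives $x_k=0$. By induction, $B\in H(W_k)$ implies $x_1=\dots=x_k=0$. Hence every $B\in L\cap H(W_{k-1})$ vanishes on $W_k$, and $(W_k)$ is a layering. It follows that $X=\{0\}$, $T^*=W_n$, and $\mu\le n$.

(a) With $\ell(\tau_{S_k})=k$, the matrices $E_1,\dots,E_n$ form a staircase for $Q$. The point $x=(\delta_1,\dots,\delta_n)$ has norm of order $\delta$ and residual $O(\delta^{2^n})$. So no exponent above $2^{-n}$ is valid. Theorem 4.2(b) now gives (a).

(b) Put $\mathcal V_k=\operatorname{span}\{Q,D_j,P_j:j>k\}$. We claim that every facial reduction sequence satisfies
$$F_k\supset\mathcal C\cap\mathcal V_k\qquad(k\le n-1).$$
This is clear for $k=0$. Assume it for $k$, and let $Y\in L^\perp$ be nonnegative on $F_k$.

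For $j>k$ and any $\zeta\in\mathbb R$, the matrix $P_j+\zeta D_j$ is positive at $\tau_{S_j}$ and neutral at all other zeros of $Q$. Apply Proposition 3.2 with $m=1$, level two at $\tau_{S_j}$, and level zero elsewhere. It shows that $Q+\delta(P_j+\zeta D_j)\in\mathcal C\cap\mathcal V_k$ for small $\delta>0$.

Since $\langle Y,Q\rangle=0$, we obtain $\langle Y,P_j+\zeta D_j\rangle\ge0$ for all $\zeta$. Thus $\langle Y,D_j\rangle=0$. As $\langle Y,E_j\rangle=0$, also $\langle Y,P_{j+1}\rangle=0$. So $Y$ annihilates $\mathcal V_{k+1}$, and the claim follows.

In particular, each $F_k$ with $k\le n-1$ contains $Q+\delta P_n$ for small $\delta>0$. This matrix is positive at $\tau_{S_n}$, where all matrices of $F_{\min}$ vanish. Hence $d\ge n$.

(c) Every point of $T_r$ other than $\tau_{S_1}$ is at distance at least $1/(r|S_1|)$ from $\tau_{S_1}$. In the staircase of part (a), choose $\delta$ so that $C\delta_1=1/(2r|S_1|)$. Proposition 3.2 gives $(\delta_1,\dots,\delta_n)\in X_r$, and $\delta$ is a constant multiple of $r^{-2^{1-n}}$. □

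Each layer in this construction uses two matrix entries. To match Theorem 4.1, we need a graph in which almost all entries are used.

**Theorem 5.1** *For every large $p$, there is a consistent copositive problem of order $p$, with integer data between $-1$ and $4$, that has properties (a)–(c) of Proposition 5.1 with $n\ge p^2/4-O(p^{5/3})$. Consequently, the largest singularity degree $d_{\max}(p)$ of a consistent copositive problem of order $p$ satisfies*
$$\frac{p^2}4-O(p^{5/3})\le d_{\max}(p)\le\frac{p(p+1)}4+1 .$$

*Proof.* Take $q\ge2$ groups of $s\ge1$ pairs of ordinary vertices, denoted
$$(\beta,i,\sigma),\qquad 1\le\beta\le q,\quad 1\le i\le s,\quad \sigma\in\{0,1\}.$$
Join two of them if they lie in different groups or form a pair, that is, differ only in $\sigma$.

For each $\beta<\gamma$ and $\sigma\in\{0,1\}$, add a hub $o_{\beta\gamma\sigma}$. Join it to the vertices $(\beta,i,\sigma)$, $1\le i\le s$, and to all vertices of group $\gamma$. The maximal cliques among its neighbours are the triples
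$$a=(\beta,i,\sigma),\qquad b=(\gamma,j,0),\qquad b'=(\gamma,j,1).$$
Thus we have a hub graph with $n_o=3$ and $\omega=4$. Either of the sets $\{a,b\}$, $\{a,b'\}$ determines both the triple and the hub. Proposition 5.1 therefore applies, with $n=q(q-1)s^2$ and $2qs+q(q-1)$ vertices.

Given $p$, take $q=\lfloor p^{1/3}\rfloor$ and $s=\lfloor(p-q(q-1))/(2q)\rfloor$, and add isolated vertices. Then $2qs\ge p-q^2-q$, so
$$n\ge\frac14\Big(1-\frac1q\Big)(p-q^2-q)^2=\frac{p^2}4-O(p^{5/3}).$$
The upper bound is Theorem 4.1. □

### Case 2. Problems of singularity degree one

In Case 1, the subspace $L$ links each layer to the next. We now produce the links by the row equations of additional zeros. All layers are then absorbed in a single step of facial reduction.

**Theorem 5.2** *Let $p\ge29$ and $s=\lfloor(p-15)/7\rfloor$. There is a nonzero completely positive matrix $Y\in\mathbb S^p$ with the following property. If $A$ is a linear isomorphism of $\mathbb R^{N-1}$ onto $Y^\perp$, then the corresponding copositive problem has $d=1$, but no exponent greater than $2^{-(s^2+s-2)}$ is valid. In particular,*
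$$\mu\ge s^2+s-2=p^2/49-O(p).$$

*Proof. Step 1: the graph.* Let $a$ range over $\mathbb Z_s\cup\{\infty\}$ and $j$ over $\mathbb Z_{s+1}\cup\{\infty\}$, with $\infty+1=\infty$. Take ordinary vertices $f_a^0,f_a^1,f_a^2$ and $g_j^0,g_j^1,g_j^2,g_j^3$. Define the following ordered sets.

| $\nu$ | $R_a^\nu$ | $G_j^\nu$ |
|---|---|---|
| 0 | $f_a^0$ | $g_j^0,\ g_j^3$ |
| 1 | $f_a^0,\ f_a^1$ | $g_j^0,\ g_j^1$ |
| 2 | $f_a^1,\ f_a^2$ | $g_j^1,\ g_j^2$ |
| 3 | $f_a^2,\ f_{a+1}^0$ | $g_j^2,\ g_{j+1}^0,\ g_{j+1}^3$ |

Make each of these sets a clique, and join every $f$-vertex to every $g$-vertex. For $\nu=0,\dots,3$, add a hub $o_\nu$ joined to all vertices of all sets $R_a^\nu$ and $G_j^\nu$. This uses $7s+15$ vertices; add isolated ones to reach $p$.

For fixed $\nu$, the sets $R_a^\nu$ are disjoint and have no edges between them. The same is true of the sets $G_j^\nu$. Hence this is a hub graph, and $\mathcal S$ consists of the sets
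$$S_{aj}^\nu=\{o_\nu\}\cup R_a^\nu\cup G_j^\nu .$$

Put $J=s(s+1)$. Identify $k\in\mathbb Z_J$ with $(k\bmod s,\ k\bmod(s+1))$, and use $k$ as a subscript accordingly. By the Chinese remainder theorem, this enumerates all pairs $(a,j)$ with finite entries. Define
$$\mathcal S':=\mathcal S\setminus\{S_1^0,\dots,S_{J-1}^0\},\qquad Y:=\sum_{S\in\mathcal S'}\mathbf 1_S\mathbf 1_S^T .$$
Then $A(X)=\mathcal C\cap Y^\perp$ is a proper face exposed by $Y\in L^\perp$, so $d=1$.

*Step 2: the omitted zeros are also immobile.* Let $B\in\mathcal C\cap Y^\perp$. It satisfies the row equations of every $S\in\mathcal S'$, including all sets with a subscript $\infty$. For vertices $f,g$, let $f_\infty,g_\infty$ be obtained by replacing their subscripts with $\infty$, and put
$$u(f,g):=B_{fg}-B_{fg_\infty}-B_{f_\infty g}+B_{f_\infty g_\infty}.$$
The mixed difference $\phi(a,j)-\phi(a,\infty)-\phi(\infty,j)+\phi(\infty,\infty)$ removes every term of $\phi$ that depends on $a$ alone or on $j$ alone. Applying it to $B[\mathbf 1_{S^\nu_{aj}}]$ gives
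$$B[\mathbf 1_{S_k^\nu}]=2\sum_{f\in R_k^\nu}\sum_{g\in G_k^\nu}u(f,g).\tag{10}$$
If this number is zero, the row equations of $S_k^\nu$ hold. Their mixed differences show that the block of $u$ on $R_k^\nu\times G_k^\nu$ has zero row sums and zero column sums. This is so for all $k$ when $\nu=1,2,3$.

Put $y_k=u(f_k^0,g_k^0)$ and $z_k=u(f_k^0,g_k^3)$. The blocks with $\nu=1,2,3$ give, successively,
$$y_k=u(f_k^1,g_k^1)=u(f_k^2,g_k^2)=-u(f_{k+1}^0,g_k^2)=y_{k+1}+z_{k+1}.$$
By (10), $B[\mathbf 1_{S_{k+1}^0}]=2y_k$.

If $B[\mathbf 1_{S_k^0}]=0$, the block $(y_k,z_k)$ has zero column sums. Then $y_k=0$, and so $B[\mathbf 1_{S_{k+1}^0}]=0$. Since $S_0^0\in\mathcal S'$, induction yields
$$B[\mathbf 1_{S_k^0}]=0\qquad\forall k\in\mathbb Z_J,\quad\forall B\in\mathcal C\cap Y^\perp.\tag{11}$$

*Step 3: a staircase in $Y^\perp$.* Now let $(y_k)_{k\in\mathbb Z_J}$ be arbitrary, and put $z_k=y_{k-1}-y_k$. Define a symmetric matrix $E(y)$ by prescribing the blocks
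$$y_k\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad\text{on }R_k^1\times G_k^1\text{ and on }R_k^2\times G_k^2,$$
$$\begin{pmatrix}y_k&-y_{k+1}&-z_{k+1}\\-y_k&y_{k+1}&z_{k+1}\end{pmatrix}\quad\text{on }R_k^3\times G_k^3 .$$
All entries outside these blocks and their transposes are zero.

The definition is consistent. Blocks with the same $\nu$ are disjoint. Blocks with different $\nu\in\{1,2,3\}$ share only entries $(f_k^\alpha,g_k^\alpha)$, $\alpha=0,1,2$, and each such entry receives the value $y_k$ both times.

All displayed blocks have zero row and column sums. Hence $E(y)$ satisfies the row equations of $S_k^\nu$ for $\nu=1,2,3$. It vanishes on $S\times S$ whenever $S\in\mathcal S$ has a subscript $\infty$. Its block on $R_k^0\times G_k^0$ is $(y_k,z_k)$.

For $1\le k\le m:=J-2$, let $E_k$ correspond to the $k$-th unit vector $y$. Its block is $(1,-1)$ on $S_k^0$, it is $(0,1)$ on $S_{k+1}^0$, and it is zero on every other $S_i^0$. In particular, $E_k$ satisfies the row equations of every member of $\mathcal S'$, so $E_k\in Y^\perp$.

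Give level zero to the members of $\mathcal S'$ and level $k$ to $S_k^0$, $1\le k\le J-1$. By Lemma 5.1, we have a staircase for $Q$. Since $Q\in Y^\perp$, Proposition 3.2 gives bounded matrices $B(\delta)\in Y^\perp$ with
$$\rho(B(\delta))=O(\delta^{2^m}),\qquad B(\delta)[\mathbf 1_{S_{J-1}^0}]=2\delta .$$
By (11), their distance from $\mathcal C\cap Y^\perp$ is at least $\delta/C$. No exponent above $2^{-m}$ is therefore valid, and Theorem 4.2(b) gives $\mu\ge m$. □

## 6 Example

Take ten pairwise nonadjacent vertices $a_i$ and five disjoint edges $\{b_j,b_j'\}$. Join every $a_i$ to every $b_j$ and $b_j'$, and add one hub adjacent to all twenty vertices. Then $p=21$, and $\mathcal S$ consists of the fifty sets $\{o,a_i,b_j,b_j'\}$. Number them arbitrarily, and minimize $-x_{50}$ subject to the copositivity of the matrix (8).

Start from $\mathbf 1_{S_k}$, add $\xi\in[-1,1]$ to its $b$-coordinate, and subtract $\xi$ from its $b'$-coordinate. At the resulting vector $t$,
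$$A(x)[t]=2\xi^2+4\xi x_k+4x_{k-1}.$$
Near the origin, the constraints thus imply
$$x_1^2\le0,\qquad x_2^2\le2x_1,\qquad\dots,\qquad x_{50}^2\le2x_{49}.$$

By Proposition 5.1, the singularity degree is at least $50$, whereas for an SDP problem of the same order it is at most $20$. The best Hölder exponent is $2^{-50}$.

The optimal value is zero, but on the grid $T_r$ it is at most $-r^{-2^{-49}}/C$ for all large $r$. This remains true when $r$ is divisible by four, although the grid then contains every immobile index. In contrast, the linear hidden constraints $A(x)\mathbf 1_{S_k}\ge0$, $k=1,\dots,50$, force $x=0$ on any grid. The effect observed numerically in [1] therefore appears here in an extreme form.

## 7 Perspectives

Three questions remain open.

*a)* We have determined the leading constant for the singularity degree, but not for the depth. The largest depth of a copositive problem lies between $p^2/4-O(p^{5/3})$ and $p(p+1)/2$. The same gap remains in the binary logarithm of the reciprocal of the worst Hölder exponent.

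*b)* Theorem 5.2 rests on zeros that force further zeros. This is related to the fact that the completely positive cone is not facially exposed for $p\ge5$ [18]. It would be interesting to find the largest singularity degree over that cone.

*c)* Our upper bounds use both the quadratic dependence on $t$ and the polyhedrality of $T$. For the smooth constraints and curved index sets of [1], second derivatives also give hidden constraints. A theory of depth for those problems would have to include them.

## 8 Conclusions

For consistent linear SIP systems that are quadratic in an index from a polytope, the number of layers of immobile indices gives an explicit error bound. When these indices are finite in number, it determines the best exponent up to a factor of two. For copositive problems of order $p$, the largest singularity degree is asymptotically $p^2/4$, and exponents $2^{-\Theta(p^2)}$ occur even at singularity degree one. Discretization can be correspondingly slow, and the hidden constraints at a complete set of immobile indices restore second-order accuracy on bounded sets.
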